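\documentclass[10pt]{article}
\usepackage[margin=2.4cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\renewcommand{\thesection}{\Roman{section}}
\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ham}{\mathcal{H}}
\newcommand{\II}{\mathcal{I}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\Si}{Si}
\DeclareMathOperator{\artanh}{artanh}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\title{\bf Consistent input parameterizations for hybrid systems with state jumps\\
with application to numerical optimal control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A common way to optimize a hybrid system with state-triggered jumps is to restrict the input to a finite-dimensional space, fixed in advance, and to carry gradients across events by the jump gain (saltation matrix). We ask for which spaces the resulting stationary points converge, along subsequences, to extremals of the hybrid minimum principle. We consider exactly integrated nonlinear systems with a given finite sequence of events, unconstrained inputs, and data of at most quadratic growth in the input. The stationary points and their multipliers are assumed bounded, and the Hamiltonian is assumed strongly convex in the input along them.

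Let $P_N$ be the $L^2$ projector onto the input space and $\chi_s$ the unit step at time $s$. For spaces that satisfy approximation, inverse and localization conditions, we prove that convergence holds for all such problems, with varying initial states and possibly merging events, if and only if
\[
(P_N\chi_s)(t)+(P_N\chi_t)(s)\to1\quad\text{locally uniformly}.
\]
It follows that algebraic and trigonometric polynomials are consistent, although the limit input is in general discontinuous. Periodic uniform splines are consistent exactly when their degree tends to infinity. For isolated events, control-affine dynamics and a fixed quadratic input cost, only the diagonal $s=t$ matters, and we construct a consistent two-sample hold. If the input weight may change at an event, no hold that reproduces constants using finitely many compactly supported pulse shapes is consistent.
\end{abstract}

\section{Introduction}

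Trajectory optimization is among the principal uses of sensitivity analysis. Here we study it for hybrid systems with state-triggered jumps, which are the standard models of robots that hit, juggle or walk. In these systems a perturbation is carried across a transversal event by the \emph{jump gain}, a formula that goes back at least to Rozenvasser \cite{Roz}; see \cite{Salt} for a survey. Saccon, van de Wouw and Nijmeijer \cite{SWN} explained in what sense it gives a first-order approximation when the input is perturbed, and they pointed to numerical optimal control as the next application. The jump gain and related time-of-impact corrections are now used in hybrid iLQR \cite{KCJ} and in differentiable simulation \cite{Zhong}.

Our starting point is a feature of the formula in \cite{SWN}: the jump gain depends on the value of the input \emph{at the instant of the event}. An optimal input generally has no such value, because it jumps at that instant. The hybrid minimum principle \cite{Sus,PC} uses both one-sided values and requires the minimized Hamiltonian to be continuous. A direct method, in contrast, takes its input from a space chosen before the event times are known. It evaluates the jump gain at whatever value the approximate input takes during its transition, and convergence in $L^2$ gives no control over this value. It is therefore unclear whether the points at which a solver stops approach solutions of the minimum principle as the space is refined. This is a question of \emph{consistency}, in the spirit of Polak \cite{Pol}.

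Earlier work takes other routes. Multi-phase methods \cite{Betts} attach the input mesh to the events, so the input space is no longer fixed. Hu et al.\ \cite{Hu}, the closest work known to us, observe that the one-sided input values at a collision change abruptly when the collision time crosses a discontinuity of the input. They propose an indirect method, prove its convergence under a contraction hypothesis, and find it more accurate than direct gradient descent. Kong et al.\ \cite{KCJ} extend the input across a mismatch of modes and report a failure to converge without their extensions. Stewart and Anitescu \cite{SA} showed that time stepping produces wrong gradients, a defect that switch detection removes \cite{FESD}. That defect concerns the integrator, which in this paper is exact. Convergence results for pseudospectral methods with discontinuous inputs \cite{KGR} concern optimal solutions of systems without events.

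The main contribution of this paper is a necessary and sufficient condition for consistency, uniformly in the initial state and in the spacing of the events (Theorem~\ref{th:main}). It applies to bounded sequences of stationary points along which the Hamiltonian is strongly convex, and to input spaces that satisfy Assumption~\ref{as:scale}. Although the systems are nonlinear, the condition involves only the linear projection of step functions. It holds for global polynomials, which one might expect to be the worst choice for a discontinuous input. With them the Gibbs oscillation persists, but the input value at the event adjusts itself so that the jump gain produces the costate jump of the minimum principle. Splines of bounded degree are inconsistent, whatever their knots.

Two classical ideas guide the analysis. One is Noether's relation between invariance under time shifts and conservation of the Hamiltonian, which we apply inside the transition layer of the input. The other is the Peierls--Nabarro barrier, which traps a kink on a lattice and can be removed by a suitable discretization \cite{SW}. Our negative results and our two-sample hold are analogues of this phenomenon and of its removal.

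Section~\ref{sec:setup} defines stationary points and consistency. Section~\ref{sec:main} proves the criterion, and Section~\ref{sec:poly} applies it to polynomials and splines. Section~\ref{sec:holds} studies holds with finite memory. Section~\ref{sec:concl} concludes.

\section{Sensitivity of the cost and consistency}
\label{sec:setup}

Consider modes $k=0,\dots,K$ and event times $0=\tau_0<\tau_1\le\dots\le\tau_K<\tau_{K+1}=T$. Equal event times will occur only in limits. On the $k$th \emph{phase} $[\tau_k,\tau_{k+1}]$ the state $x\in\R^n$ is driven by the input $u\in\R^m$. At event $k$, the superscripts $-$ and $+$ denote the final value of phase $k-1$ and the initial value of phase $k$. The system is
\begin{align}
\dot x&=f_k(x,u) &&\text{on phase }k,\qquad x(0)=x_0, \label{eq:flow}\\
x^+&=x^-+\Delta_k(x^-) &&\text{at }\tau_k, \label{eq:jump}\\
0&=g_k(x^-) &&\text{at }\tau_k, \label{eq:guard}
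\end{align}
and the cost is
\[
F(u,\tau)=\sum_{k=0}^K\int_{\tau_k}^{\tau_{k+1}}\ell_k(x,u)\,dt+\psi(x(T)).
\]
Time and parameters may be included in the state. The cost $F$ and the guard values $G_k(u,\tau):=g_k(x^-)$ are defined through \eqref{eq:flow}--\eqref{eq:jump}, whether or not \eqref{eq:guard} holds. The following is assumed throughout.

\begin{assumption}\label{as:data}
All data are smooth. For $x$ in bounded sets, $i\le1$ and $j\le2$,
\[
|D_x^iD_u^j(f_k,\ell_k)(x,u)|\le C(1+|u|)^{2-j}.
\]
The input spaces $S_N$ are finite-dimensional spaces of real, piecewise continuous, right-continuous functions on $[0,T]$. Their orthogonal projectors $P_N$ converge strongly to the identity on $L^2(0,T)$.
\end{assumption}

Inputs are taken from $S_N^m$, and $P_N$ acts componentwise. We write $\|\cdot\|$ and $\ip{\cdot}{\cdot}$ for the $L^2$ norm and inner product. Constants $C$ do not depend on $N$.

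Let $\Ham_k(x,p,u)=\ell_k(x,u)+p\cdot f_k(x,u)$; we omit $k$ when the phase is clear. Given multipliers $\nu\in\R^K$, define the costate by
\begin{equation}\label{eq:costate}
-\dot p=\nabla_x\Ham_k,\qquad p(T)=\nabla\psi,\qquad
p^-=(I+D\Delta_k)^Tp^++\nu_k\nabla g_k .
\end{equation}
For an input value $a\in\R^m$, put
\[
\Gamma_k(a)=\Ham_{k-1}(x^-,p^-,a)-\Ham_k(x^+,p^+,a).
\]
The usual adjoint computation shows that the gradient of $F+\nu\cdot G$ with respect to $u$ is $\nabla_u\Ham(x,p,u)$. Moving $\tau_k$ by $\delta$ perturbs the post-event state, at a fixed time, by $\delta((I+D\Delta_k)f^--f^+)+o(\delta)$. Hence the one-sided derivatives of $F+\nu\cdot G$ with respect to $\tau_k$ are $\Gamma_k(u(\tau_k\pm))$.

We call $(u,\tau,\nu)$, with $u\in S_N^m$ and distinct event times, a \emph{stationary point} if \eqref{eq:flow}--\eqref{eq:costate} hold and
\begin{align}
&P_N\nabla_u\Ham(x,p,u)=0, \label{eq:stat1}\\
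&0\text{ lies between }\Gamma_k(u(\tau_k-))\text{ and }\Gamma_k(u(\tau_k+)),\qquad k=1,\dots,K. \label{eq:stat2}
\end{align}
An event is \emph{transversal} if $\dot g^-:=Dg_k\,f_{k-1}(x^-,a)<0$ for both values $a=u(\tau_k\pm)$. If all events are transversal, \eqref{eq:guard} determines $\tau$ locally as a continuous function of $u\in S_N^m$. Then $J(u):=F(u,\tau(u))$ is the cost computed with exact event detection. If in addition $u$ is continuous at $\tau_k$, condition \eqref{eq:stat2} can be solved for $\nu_k$. This gives
\begin{equation}\label{eq:gain}
p^-=(I+H_k)^Tp^++\frac{\ell^+-\ell^-}{\dot g^-}\nabla g_k,\qquad
H_k=\frac{f^+-f^--D\Delta_k f^-}{\dot g^-}Dg_k+D\Delta_k ,
\end{equation}
with all terms evaluated at the input value $u(\tau_k)$. The matrix $H_k$ is the jump gain of \cite{SWN}. Stationarity thus says that the gradient of $J$, computed with the jump gain, vanishes on $S_N^m$. The next lemma also covers discontinuous inputs.

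\begin{lemma}\label{lem:clarke}
A local minimizer of $J$ on $S_N^m$ with distinct transversal events is a stationary point for some $\nu$.
\end{lemma}

\begin{proof}
Near the minimizer, $F$ and $G$ are Lipschitz in $(u,\tau)$. They are $C^1$ except where some $\tau_k$ is a discontinuity point of $S_N$, and there only the derivative in $\tau_k$ jumps. By Clarke's multiplier rule \cite[Theorems 6.1.1 and 2.5.1]{Cla}, zero lies in the convex hull of the limiting gradients of $\lambda F+\nu\cdot G$ for some $(\lambda,\nu)\ne0$. Suppose that $\lambda=0$, and let $k$ be the last index with $\nu_k\ne0$. The two one-sided derivatives in $\tau_k$ are then the two values of $\nu_k\dot g^-$. They have the same strict sign, a contradiction. So we may take $\lambda=1$.
\end{proof}

Denote the jump of the minimized Hamiltonian at event $k$ by
\[
\eta_k=\min_a\Ham_{k-1}(x^-,p^-,a)-\min_a\Ham_k(x^+,p^+,a).
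\]
A triple $(u,\tau,\nu)$ is an \emph{extremal} if \eqref{eq:flow}--\eqref{eq:costate} hold, $u(t)$ minimizes $\Ham(x(t),p(t),\cdot)$ for almost every $t$, and
\begin{equation}\label{eq:hmp}
\sum_{k:\ \tau_k=t}\eta_k=0\qquad\text{for every }t.
\end{equation}
For distinct event times, \eqref{eq:hmp} reads $\eta_k=0$, and these are the conditions of the hybrid minimum principle in normal form.

\begin{definition}\label{def:cons}
Let $(u_N,\tau_N,\nu_N)$, with $N$ in an infinite set, be stationary points for the same system and cost, with initial states that may depend on $N$. The sequence is \emph{tame} if
\begin{itemize}
\item $\|u_N\|$, $\sup|x_N|$ and $|\nu_N|$ are bounded, and the event times stay in a compact subset of $(0,T)$;
\item for some $c>0$, $D_u^2\Ham(x_N(t),p_N(t),a)\ge cI$ for all $N$, $t$ and $a$.
\end{itemize}
The spaces $S_N$ are \emph{uniformly consistent} if, for every system and cost, every tame sequence has a subsequence that converges to an extremal, with $u_N$ converging in $L^2$. They are \emph{consistent} for a class of problems if this holds for all tame sequences in the class that have a fixed initial state and phase lengths bounded away from zero. When no class is named, all problems are meant.
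\end{definition}

\noindent{\bf Remark.} The convexity requirement is automatic when the dynamics are affine in $u$ and the running costs are strongly convex in $u$. The bound on $\nu_N$ follows from the other bounds and \eqref{eq:stat1} under the usual constraint qualification, namely that the vectors $P_N\nabla_uG_k$ have a uniformly positive definite Gram matrix.\hfill$\Box$

\medskip
We first show that only \eqref{eq:hmp} can be lost in the limit. Along a tame sequence, let $w_N(t)$ be the minimizer of $\Ham(x_N(t),p_N(t),\cdot)$, and let $r_N=\nabla_u\Ham(x_N,p_N,u_N)$.

\begin{lemma}\label{lem:compact}
Every tame sequence has a subsequence with the following properties.
\begin{enumerate}
\item[(a)] The $w_N$ are uniformly bounded and absolutely continuous on each phase, and their derivatives $\dot w_N$ are uniformly integrable.
\item[(b)] $\|r_N\|+\|u_N-w_N\|\le C\|w_N-P_Nw_N\|$.
\item[(c)] The vectors $\tau_N,\nu_N$ converge, and $u_N$ converges in $L^2$. For each phase, the restrictions of $x_N,p_N,w_N$, continued by constants outside the phase, converge uniformly. The limit satisfies every condition for an extremal except possibly \eqref{eq:hmp}, and $\eta_{N,k}\to\eta_k$.
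\end{enumerate}
\end{lemma}

\begin{proof}
By Assumption~\ref{as:data} and Gronwall's inequality, $p_N$ is bounded and $|\dot x_N|+|\dot p_N|\le C(1+|u_N|^2)$. Strong convexity gives $c|w_N|\le|\nabla_u\Ham(x_N,p_N,0)|\le C$. If $w$ and $\tilde w$ are the minimizers at two points $(x,p)$ and $(\tilde x,\tilde p)$ visited in the same mode, then
\begin{equation}\label{eq:lip}
c|w-\tilde w|\le|\nabla_u\Ham(x,p,\tilde w)-\nabla_u\Ham(\tilde x,\tilde p,\tilde w)|\le C(|x-\tilde x|+|p-\tilde p|).
\end{equation}
Thus $|\dot w_N|\le C(1+|u_N|^2)$. The $w_N$ have uniformly bounded variation, so they are precompact in $L^2$.

We have $|r_N|\le C|u_N-w_N|$. By strong convexity and \eqref{eq:stat1},
\[
c\|u_N-w_N\|^2\le\ip{r_N}{u_N-w_N}=\ip{r_N}{P_Nw_N-w_N}.
\]
This proves (b). Precompactness implies that the right-hand side of (b) tends to zero. Along a subsequence, $u_N$ and $w_N$ therefore have a common $L^2$ limit. Then $|u_N|^2$ is uniformly integrable, which proves (a) and makes $x_N,p_N,w_N$ equicontinuous on each phase. The Arzel\`a--Ascoli theorem gives the convergence in (c). Vitali's theorem lets us pass to the limit in the integral forms of \eqref{eq:flow} and \eqref{eq:costate}. The event conditions and the minimizing property of $w_N$ pass to the limit by continuity.
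\end{proof}

Let $\chi_s$ be the indicator function of $[s,T]$, and define
\[
\eps_N^s=\chi_s-P_N\chi_s,\qquad
\Lambda_N(s,t)=(P_N\chi_s)(t)+(P_N\chi_t)(s)-1 .
\]
We call $\Lambda_N$ the \emph{reciprocity defect}. Two identities will be used repeatedly. First, let $[w_N]_k$ be the jump of $w_N$ at event $k$. Writing $w_N$ as a superposition of steps gives
\begin{equation}\label{eq:steps}
w_N-P_Nw_N=w_N(0)\,\eps_N^0+\int_0^T\dot w_N(s)\,\eps_N^s\,ds+\sum_{k=1}^K[w_N]_k\,\eps_N^{\tau_{N,k}} .
\end{equation}
Second, if $(e_j)$ is an orthonormal basis of $S_N$, then $\ip{\eps_N^s}{\eps_N^t}=T-\max(s,t)-\sum_j\ip{\chi_s}{e_j}\ip{\chi_t}{e_j}$. Differentiating from the right,
\begin{equation}\label{eq:shift}
\frac{d}{d\sigma}\Big|_{\sigma=0+}\ip{\eps_N^{s+\sigma}}{\eps_N^{t+\sigma}}=\Lambda_N(s,t).
\end{equation}

Our necessary conditions come from a \emph{test problem}. A mass obeys $\ddot q=u_1$, with $q(0)=q_0\in(0,T)$ and $\dot q(0)=-1$. It rebounds elastically at the time $\tau$ at which $q=0$. A second input should switch on at the impact. For a weight $\omega\ge1$, the cost is
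\begin{equation}\label{eq:test}
\frac12\int_0^Tu_1^2+\frac\omega2\int_0^\tau u_2^2+\frac12\int_\tau^T(u_2-1)^2 .
\end{equation}
Its minimum over $L^2$ is zero. Put
\[
E_N(\tau)=\min_{v\in S_N}\Big\{\omega\int_0^\tau v^2+\int_\tau^T(v-1)^2\Big\}.
\]
Since $E_N(\tau)\le\omega\|\eps_N^\tau\|^2$, we have $E_N\to0$ uniformly. The quadratic being minimized is positive definite and has continuous, piecewise $C^1$ coefficients in $\tau$. So $E_N$ is continuous and, with $v$ the minimizer,
\begin{equation}\label{eq:envelope}
E_N'(\tau\pm)=\omega\,v(\tau\pm)^2-(v(\tau\pm)-1)^2 .
\end{equation}
For $\omega=1$, the right derivative is $\Lambda_N(\tau,\tau)$.

\begin{lemma}\label{lem:test}
Suppose that, along a subsequence, a one-sided derivative of $E_N$ at points $s_N\to\bar\tau\in(0,T)$ has modulus at least $\kappa>0$. Then, for some $q_0$, the test problem has a tame sequence of local minimizers, each with one transversal impact, whose limit is not an extremal.
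\end{lemma}

\begin{proof}
Let $\rho_\tau(t)=\max(\tau-t,0)$. The event condition is $\ip{u_1}{\rho_\tau}=\tau-q_0$. Its solution of least norm in $S_N$ is
\[
u_1=-\nu P_N\rho_\tau,\qquad \nu=(q_0-\tau)/\|P_N\rho_\tau\|^2 .
\]
The least cost with impact time $\tau$ is therefore $V_N=Z_N+E_N/2$, where $Z_N(\tau)=(\tau-q_0)^2/(2\|P_N\rho_\tau\|^2)$. The map $\tau\mapsto\rho_\tau$ is $C^1$ into $L^2$. Hence $Z_N\to Z$ in $C^1$ near $\bar\tau$, where
\[
Z(\tau)=\frac{3(\tau-q_0)^2}{2\tau^3},\qquad Z'(\tau)=\frac{3(\tau-q_0)(3q_0-\tau)}{2\tau^4}.
\]
If $q_0$ and $\tau$ are close to $\bar\tau$ and $N$ is large, then $\int|u_1|<1/2$. This input, and every input near it, produces exactly one impact, which is transversal.

Assume that the derivatives of $E_N$ are at least $\kappa$; the other sign is symmetric. Choose $q_0$ close to $\bar\tau$ with $-\kappa/2<Z'(\bar\tau)<0$. For large $N$, $V_N$ has a positive one-sided derivative at $s_N$. So there are points $a_N<b_N$, both tending to $\bar\tau$, with $V_N(a_N)<V_N(b_N)$. For every small $\delta>0$,
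\[
\lim V_N(\bar\tau-\delta)=Z(\bar\tau-\delta)>Z(\bar\tau)=\lim V_N(a_N).
\]
The minimum of $V_N$ on $[\bar\tau-\delta,b_N]$ is thus interior for large $N$. A diagonal choice gives local minimizers $\tau_N\to\bar\tau$ of $V_N$.

Since $J(u)\ge V_N(\tau(u))$, the corresponding inputs are local minimizers of $J$. They are stationary by Lemma~\ref{lem:clarke}, and \eqref{eq:stat1} forces the multiplier to be the $\nu$ above. The sequence is tame. In the limit $\nu=3(q_0-\bar\tau)/\bar\tau^3\ne0$. The costate is $(\nu,0)$ just before the impact and zero after it, so $\eta_1=\nu\dot q^-\ne0$.
\end{proof}

\section{A necessary and sufficient condition for uniform consistency}
\label{sec:main}

We consider spaces that resolve a step on a time scale $h_N\to0$. Given centers $t_N\in(0,T)$, define the isometry $M_N:L^2(0,T)\to L^2(\R)$ by $(M_Nv)(y)=h_N^{1/2}v(t_N+h_Ny)$, extended by zero. We call $\widehat P_N=M_NP_NM_N^*$ the \emph{magnified projector}.

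\begin{assumption}\label{as:scale}
We have $S_N\subset H^1(0,T)$, and the following hold for each compact interval $\II\subset(0,T)$.
\begin{enumerate}
\item[(A1)] For all $s\in[0,T]$ and $v\in S_N$,
\[
\|\eps_N^s\|+h_N\|(P_N\chi_s)'\|_{L^2(\II)}\le Ch_N^{1/2},\qquad h_N\|v'\|_{L^2(\II)}\le C\|v\| .
\]
\item[(A2)] $\eps_N^{s_N}(t_N)\to0$ along any sequence with $N\to\infty$, $s_N\in[0,T]$, $t_N\in\II$ and $|s_N-t_N|/h_N\to\infty$.
\item[(A3)] For centers in $\II$, every subsequence of $\widehat P_N$ has a strongly convergent subsequence.
\end{enumerate}
\end{assumption}

Condition (A1) consists of Jackson and Bernstein estimates. Conditions (A2) and (A3) express that projection acts locally at the scale $h_N$. By (A1), $P_N\chi_s$ has bounded oscillation and bounded mean square on subintervals of $\II$ of length $h_N$. Therefore
\begin{equation}\label{eq:bounded}
|(P_N\chi_s)(t)|\le C\qquad(s\in[0,T],\ t\in\II).
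\end{equation}

\begin{theorem}\label{th:main}
Adopt Assumptions~\ref{as:data} and~\ref{as:scale}. The spaces $S_N$ are uniformly consistent, in the sense of Definition~\ref{def:cons}, if and only if
\begin{equation}\label{eq:recip}
\Lambda_N\to0\quad\text{uniformly on compact subsets of }(0,T)^2 .
\end{equation}
\end{theorem}

\begin{proof}
\emph{Sufficiency.} Take a tame sequence and the subsequence of Lemma~\ref{lem:compact}. We must prove \eqref{eq:hmp} for its limit, and we pass freely to further subsequences. Write $h=h_N$, and choose $\II$ to contain all the limiting event times in its interior.

We may assume that each ratio $(\tau_{N,j+1}-\tau_{N,j})/h$ converges in $[0,\infty]$. Split the events into maximal groups of consecutive indices within which these limits are finite. The events in one group have the same limiting time. It therefore suffices to show, for each group $k,\dots,l$, that
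\begin{equation}\label{eq:group}
\eta_k+\dots+\eta_l=0 .
\end{equation}
Fix a group. Use the centers $t_N=\tau_{N,k}\to\bar t$, and put $y_j=\lim(\tau_{N,j}-t_N)/h$ for $k\le j\le l$. By (A3), $\widehat P_N$ converges strongly to an operator $\Pi$, which is an orthogonal projector on $L^2(\R)$.

\smallskip
\emph{Step 1: $\Pi$ commutes with translations.} Set
\[
\Theta_N(z,y)=(P_N\chi_{t_N+hz})(t_N+hy).
\]
These functions are locally bounded by \eqref{eq:bounded}. By (A1), $\partial_y\Theta_N(z,\cdot)$ is bounded in $L^2$, uniformly in $z$, on intervals that exhaust $\R$. This gives equicontinuity in $y$. By \eqref{eq:recip}, $\Theta_N(z,y)=1-\Theta_N(y,z)+o(1)$ locally uniformly, which gives the same modulus of continuity in $z$, up to $o(1)$. Along a subsequence, $\Theta_N$ thus converges locally uniformly on $\R^2$ to a continuous function $\Theta$ with
\begin{equation}\label{eq:Theta}
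\Theta(z,y)+\Theta(y,z)=1,\qquad \sup_z\|\theta_z\|<\infty,\quad\text{where }\theta_z:=\partial_y\Theta(z,\cdot).
\end{equation}
Write $\phi\in C_c^\infty(\R)$ as a superposition of steps, apply $\widehat P_N$ and pass to the limit. The result is
\begin{equation}\label{eq:Pi}
(\Pi\phi)(y)=\int\phi'(z)\,\Theta(z,y)\,dz .
\end{equation}
For $\phi_1,\phi_2\in C_c^\infty(\R)$, equations \eqref{eq:Theta} and \eqref{eq:Pi} give
\[
\ip{\phi_1'}{\Pi\phi_2}+\ip{\Pi\phi_1}{\phi_2'}=\iint\phi_1'(y)\phi_2'(z)\big(\Theta(z,y)+\Theta(y,z)\big)\,dy\,dz=0 .
\]
Hence $\ip{\phi_1(\cdot+\sigma)}{\Pi[\phi_2(\cdot+\sigma)]}$ does not depend on $\sigma$, and $\Pi$ commutes with translations.

We also need that
\begin{equation}\label{eq:kernel}
\theta_z\in\ran\Pi\qquad\text{for every }z.
\end{equation}
By \eqref{eq:Theta} and \eqref{eq:Pi}, $(\Pi\phi)(z)=-\int\phi'(y)\Theta(z,y)\,dy=\ip{\phi}{\theta_z}$ for $\phi\in C_c^\infty(\R)$. Since $\|\theta_z\|$ is bounded, it follows by density that $z\mapsto\ip{\phi}{\theta_z}$ is a continuous representative of $\Pi\phi$ for every $\phi\in L^2(\R)$. It vanishes identically when $\Pi\phi=0$. This proves \eqref{eq:kernel}.

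\smallskip
\emph{Step 2: the transition layer of the input.} The function $w_N$ is a superposition of steps of bounded total mass. So the first estimate in (A1) also holds with $w_N$ in place of $\chi_s$. Combining this with Lemma~\ref{lem:compact}(b), and applying the second estimate in (A1) to $u_N-P_Nw_N$, we obtain
\begin{equation}\label{eq:rates}
\|u_N-w_N\|+\|u_N-P_Nw_N\|+\|r_N\|+h\|\dot u_N\|_{L^2(\II)}\le Ch^{1/2}.
\end{equation}
Let $U_N,W_N,Y_N,R_N$ be the functions $u_N$, $w_N$, $u_N-P_Nw_N$, $r_N$ evaluated at $t_N+hy$ and extended by zero. By \eqref{eq:rates}, the functions $U_N-W_N$, $Y_N$ and $R_N$ are bounded in $L^2(\R)$. Moreover, $U_N'$ is bounded in $L^2$ on intervals that exhaust $\R$.

For $k-1\le j\le l$, let $\Phi_j(a)=\Ham_j(x,p,a)$, where $x,p$ are the limiting state and costate of phase $j$ at time $\bar t$. Let $\bar w_j$ be the minimizer of $\Phi_j$. Put $y_{k-1}=-\infty$ and $y_{l+1}=+\infty$. By Lemma~\ref{lem:compact}(c), $W_N$ converges almost everywhere to the function $W$ that equals $\bar w_j$ on $(y_j,y_{j+1})$.

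Along a subsequence, $U_N\to U$ locally uniformly, with $U-W\in L^2(\R)$ and $U'\in L^2(\R)$. In particular
\begin{equation}\label{eq:ends}
U(-\infty)=\bar w_{k-1},\qquad U(+\infty)=\bar w_l .
\end{equation}
The functions $R_N$ converge almost everywhere, and hence weakly, to the function $R$ that equals $\nabla\Phi_j(U)$ on $(y_j,y_{j+1})$. We may also assume that $Y_N$ converges weakly to some $Y$. Now $\widehat P_NR_N=0$ by \eqref{eq:stat1}, and $\widehat P_NY_N=Y_N$. The strong convergence of $\widehat P_N$ yields
\begin{equation}\label{eq:orth}
\Pi R=0,\qquad \Pi Y=Y .
\end{equation}
Finally, $u_N$ is continuous, so \eqref{eq:stat2} is an equality. Its limit is
\begin{equation}\label{eq:match}
\Phi_{j-1}(U(y_j))=\Phi_j(U(y_j)),\qquad k\le j\le l .
\end{equation}

\smallskip
\emph{Step 3: $U'$ lies in the range of $\Pi$.} Evaluate \eqref{eq:steps} at $t_N+hy$ for fixed $y$. The first term, and the terms of events outside the group, tend to zero by (A2). The integral also tends to zero. Indeed, $\dot w_N$ is uniformly integrable, while $\eps_N^s(t_N+hy)$ is bounded by \eqref{eq:bounded} and tends to zero for each $s\ne\bar t$. The remaining terms converge by Step 1. Since $u_N=(u_N-P_Nw_N)+w_N-(w_N-P_Nw_N)$, we find
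\[
U=Y+\bar w_{k-1}+\sum_{j=k}^l(\bar w_j-\bar w_{j-1})\,\Theta(y_j,\cdot).
\]
It follows that $Y'\in L^2(\R)$. By Step 1 and \eqref{eq:orth}, the difference quotients of $Y$ lie in the closed space $\ran\Pi$, and hence so does $Y'$. Together with \eqref{eq:kernel}, this gives $\Pi U'=U'$.

\smallskip
\emph{Step 4: conservation of the Hamiltonian.} Since $\Pi R=0$ and $\Pi U'=U'$,
\[
0=\int_\R R\cdot U'\,dy=\sum_{j=k-1}^l\big[\Phi_j(U)\big]_{y_j}^{y_{j+1}}
=\Phi_l(\bar w_l)-\Phi_{k-1}(\bar w_{k-1}).
\]
The last equality uses \eqref{eq:ends} and \eqref{eq:match}. The right-hand side is $-(\eta_k+\dots+\eta_l)$, which proves \eqref{eq:group}.

\medskip
\emph{Necessity.} Assume uniform consistency. Lemma~\ref{lem:test} with $\omega=1$ shows that $\Lambda_N(t,t)\to0$ locally uniformly. Suppose that \eqref{eq:recip} fails. Then, along a subsequence, $|\Lambda_N(s_N,t_N)|\ge\kappa>0$ at points $s_N<t_N$ that converge in $(0,T)$. Put $\delta_N=t_N-s_N$.

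Add to the test problem a timer state with initial value $\delta_N$. It is constant before the impact and decreases at unit rate afterwards. When it reaches zero it triggers a second event, which is transversal and has no state jump. Take $\ell_k=\frac12u_1^2+\frac12(u_2-k)^2$ for $k=0,1,2$. The least cost with impact time $\tau$ is now $Z_N+\widetilde E_N/2$, where
\[
\widetilde E_N(\tau)=\|\eps_N^\tau+\eps_N^{\tau+\delta_N}\|^2 .
\]
This function tends to zero uniformly. By \eqref{eq:shift},
\[
\widetilde E_N'(s_N)=\Lambda_N(s_N,s_N)+\Lambda_N(t_N,t_N)+2\Lambda_N(s_N,t_N),
\]
which has modulus at least $\kappa$ for large $N$. The proof of Lemma~\ref{lem:test} applies with $\widetilde E_N$ in place of $E_N$. It gives local minimizers whose first multiplier tends to some $\nu_1\ne0$.

By \eqref{eq:stat2}, the second multiplier is $u_2(\tau_2)-3/2$, where $u_2=P_N(\chi_{\tau_1}+\chi_{\tau_2})$. It is bounded by \eqref{eq:bounded}, so the sequence is tame. In any limit the minimized Hamiltonian is constant on phase $1$ and zero on phase $2$. Hence $\eta_1+\eta_2=\nu_1\dot q^-\ne0$. This contradicts \eqref{eq:hmp}, whether or not the two events merge.
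\end{proof}

\noindent{\bf Remark.} Sufficiency uses no second-order optimality condition, and it does not require the limiting events to be transversal. By Lemma~\ref{lem:compact}(c), it includes convergence of the costates. Under \eqref{eq:recip}, the costates computed from the jump gain \eqref{eq:gain} at a single input value thus converge to a costate of the minimum principle.\hfill$\Box$

\section{Application to polynomial and spline inputs}
\label{sec:poly}

We begin with the negative result, for which Assumption~\ref{as:scale} is not needed.

\begin{proposition}\label{prop:spline}
Suppose that, for infinitely many $N$, $S_N$ is the space of splines of a fixed degree $d\ge0$, periodic or not, with arbitrary knots and multiplicities and with mesh size tending to zero. Then the spaces are not consistent. They fail on the test problem with $\omega=1$ and a suitable $q_0$.
\end{proposition}

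\begin{proof}
Take a B-spline $B\in S_N$ whose support contains $T/2$, and let $L$ be the length of this support. Then $0\le B\le1$ and $\int B=L/(d+1)$; see \cite{dB}. The support contains a knot interval $(t_i,t_{i+1})$ of length at least $L/(d+1)$.

Let $c_{j,d}$ be the coefficient of $t^d$, on this interval, of the B-spline with knots $t_j,\dots,t_{j+d+1}$. The Cox--de Boor recursion gives $c_{i,0}=1$ and
\[
c_{j,d}=\frac{c_{j,d-1}}{t_{j+d}-t_j}-\frac{c_{j+1,d-1}}{t_{j+d+1}-t_{j+1}},\qquad j\le i\le j+d .
\]
Here a term is omitted if its B-spline vanishes on the interval, and at least one term is present. By induction, $c_{j,d}$ has the sign $(-1)^{i-j}$, so the two terms never cancel. The leading coefficient of $B$ therefore has modulus at least $L^{-d}$.

Let $(e_j)$ be an orthonormal basis of $S_N$, and let $\alpha_j$ be the coefficient of $t^d$ in $e_j$ on the interval. By the Cauchy--Schwarz inequality,
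\[
\sum_j\alpha_j^2\ge L^{-2d}/\|B\|^2\ge(d+1)L^{-2d-1}.
\]
On the interval, $\Lambda_N(t,t)=2\sum_je_j(t)\int_t^Te_j-1$ is a polynomial of degree $2d+1$ with leading coefficient $-2\sum_j\alpha_j^2/(d+1)$. By Chebyshev's theorem, a monic polynomial of degree $n$ has supremum norm at least $2(\lambda/4)^n$ on an interval of length $\lambda$. Hence
\[
\sup_{t_i<t<t_{i+1}}|\Lambda_N(t,t)|\ge4(4d+4)^{-2d-1}.
\]
This bound does not depend on $N$, so Lemma~\ref{lem:test} applies.
\end{proof}

\begin{theorem}\label{th:poly}
The algebraic polynomials of degree at most $N$, and the $T$-periodic trigonometric polynomials of degree less than $N/2$, are uniformly consistent. The $T$-periodic splines of degree $d_N$ with $N$ simple, equally spaced knots are uniformly consistent if $d_N\to\infty$. Otherwise they are not even consistent.
\end{theorem}

\begin{proof}
The last sentence follows from Proposition~\ref{prop:spline}. For the rest, take $h_N=1/N$. In each case we verify (A1) and the Gibbs formula
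\begin{equation}\label{eq:gibbs}
(P_N\chi_s)(t)=\tfrac12+\tfrac1\pi\Si\big(N\Omega(t)(t-s)\big)+o(1),
\end{equation}
uniformly in $s$ and in $t\in\II$. Here $\Si(y)=\int_0^y z^{-1}\sin z\,dz$, and $\Omega$ is continuous and positive.

This suffices. Since $\Si$ is odd and $\Si(+\infty)=\pi/2$, formula \eqref{eq:gibbs} implies (A2) and \eqref{eq:recip}. Testing on indicators of intervals shows that, for centers $t_N\to\bar t$, the operators $\widehat P_N$ converge weakly to the projector onto frequencies in $[-\Omega(\bar t),\Omega(\bar t)]$. Orthogonal projectors that converge weakly to an orthogonal projector converge strongly. So (A3) holds, and Theorem~\ref{th:main} applies.

\smallskip
\emph{Trigonometric polynomials.} Take $T=2\pi$. The Fourier coefficients of $\chi_s$ are $O(1/|n|)$ uniformly in $s$, so (A1) follows from Parseval's identity. Moreover,
\[
(P_N\chi_s)(t)=1-\frac s{2\pi}+\frac1\pi\sum_{1\le n<N/2}\frac{\sin n(t-s)-\sin nt}{n}.
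\]
It is classical that $\sum_{n\le M}n^{-1}\sin ny=\Si(My)-y/2+o(1)$ uniformly on compact subsets of $(-2\pi,2\pi)$; see \cite[Chapter II, \S9]{Zyg}. This gives \eqref{eq:gibbs} with $\Omega=1/2$.

\smallskip
\emph{Algebraic polynomials.} Work on $[-1,1]$ with the orthonormal Legendre polynomials $e_n$ and the kernel $\mathcal K_N(t,y)=\sum_{n\le N}e_n(t)e_n(y)$. We use three known facts:
\begin{itemize}
\item the $e_n$ are uniformly bounded on $\II$ \cite[\S7.3]{Sze};
\item $|\int_{-1}^te_n|\le C/n$ for $n\ge1$ and all $t\in[-1,1]$ \cite[\S7.33]{Sze};
\item with $\Omega(t)=(1-t^2)^{-1/2}$, we have $N^{-1}\mathcal K_N(t,t+z/N)\to\sin(\Omega(t)z)/(\pi z)$, uniformly for $t\in\II$ and bounded $z$ \cite{Lub}.
\end{itemize}
The second fact bounds the coefficients of $\chi_s$ by $C/n$. Together with the identity $\int(1-t^2)v'^2=\sum_nn(n+1)\ip{v}{e_n}^2$, this proves (A1).

Since $P_N1=1$, the value $\eps_N^s(t)$ equals $-\int_s^1\mathcal K_N(t,y)\,dy$ for $s>t$, and $\int_{-1}^s\mathcal K_N(t,y)\,dy$ for $s<t$. The Christoffel--Darboux formula reads
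\[
\mathcal K_N(t,y)=a_N\frac{e_{N+1}(t)e_N(y)-e_N(t)e_{N+1}(y)}{t-y},\qquad 0<a_N\le1 .
\]
Integration by parts and the first two facts give $|\eps_N^s(t)|\le C/(N|t-s|)$ for $t\in\II$. Fix a large $A$. This bound proves \eqref{eq:gibbs} up to $O(1/A)$ when $N|t-s|\ge A$. When $N|t-s|<A$, it gives
\[
(P_N\chi_s)(t)=\int_s^{t+A/N}\mathcal K_N(t,y)\,dy+O(1/A).
\]
The third fact then yields \eqref{eq:gibbs} up to $O(1/A)$ in this range too. Now let $A\to\infty$.

\smallskip
\emph{Splines of degree $d=d_N\to\infty$.} Take $T=2\pi$, use complex notation, and let $P_N^\circ$ be the trigonometric projector treated above. For $-N/2<n\le N/2$, let $X_n$ be the closed span of the functions $e^{i(n+jN)t}$, $j\in\mathbb Z$. A function is a spline exactly when its derivative of order $d+1$ is a combination of Dirac masses at the knots. So $S_N$ is spanned by the constants and the functions
\[
b_n(t)=\sum_{j\in\mathbb Z}\Big(\frac n{n+jN}\Big)^{d+1}e^{i(n+jN)t}\in X_n,\qquad n\ne0 .
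\]
Put $\xi_n=2|n|/N\le1$. For $j\ne0$ we have $|n/(n+jN)|\le\xi_n/(2|j|-1)$. Hence, with constants independent of $d\ge1$,
\[
\|b_n-e^{int}\|\le C\xi_n^{d+1},\qquad\|b_n'\|\le C|n|\,\|b_n\| .
\]
Both $P_N$ and $P_N^\circ$ preserve the mutually orthogonal spaces $X_n$. Their difference vanishes on $X_0$ and has norm at most $C\xi_n^{d+1}$ on $X_n$. For $n\ne0$, the component of $\chi_s$ in $X_n$ has norm at most $C/|n|$. Therefore $\|v'\|\le CN\|v\|$ on $S_N$, $\|(P_N\chi_s)'\|^2\le CN$, and
\[
\|(P_N-P_N^\circ)\chi_s\|^2\le\frac C{N^2}\sum_n\xi_n^{2d}\le\frac C{N^2}\Big(1+\frac Nd\Big)=o(1/N).
\]
This proves (A1). The function $v=(P_N-P_N^\circ)\chi_s$ is real and has mean zero, so $\sup|v|^2\le2\|v\|\,\|v'\|=o(1)$, uniformly in $s$. Thus \eqref{eq:gibbs} carries over from $P_N^\circ$ to $P_N$.
\end{proof}

\section{Holds with finite memory}
\label{sec:holds}

A B-spline of degree $d_N$ extends over $d_N+1$ cells. By Theorem~\ref{th:poly}, this number may grow arbitrarily slowly without loss of consistency. We now ask whether it can stay bounded if other pulse shapes are used. The answer depends on the cost.

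Call a problem \emph{affine-quadratic} if $f_k(x,u)$ and $\ell_k(x,u)-\frac12|u|^2$ are affine in $u$ for every $k$. A constant positive definite input weight reduces to this case by a linear change of input. For these problems and isolated events, only the diagonal of \eqref{eq:recip} matters.

\begin{theorem}\label{th:mid}
Suppose that, for every compact $\II\subset(0,T)$ and every $\delta>0$, the values $\eps_N^s(t)$ with $s\in[0,T]$ and $t\in\II$ are uniformly bounded, and tend to zero uniformly where $|s-t|\ge\delta$. Then the spaces are consistent for affine-quadratic problems if and only if
\begin{equation}\label{eq:mid}
(P_N\chi_t)(t)\to\tfrac12\quad\text{uniformly on compact subsets of }(0,T).
\end{equation}
\end{theorem}

\begin{proof}
Put $\lambda_N(t)=\Lambda_N(t,t)$, so that \eqref{eq:mid} means $\lambda_N\to0$. Necessity is Lemma~\ref{lem:test} with $\omega=1$.

For sufficiency, take the subsequence of Lemma~\ref{lem:compact}. The Hamiltonian exceeds its minimum by $\frac12|u-w_N|^2$. So \eqref{eq:stat1} says that $u_N=P_Nw_N$, and
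\[
\Gamma_k(a)=\eta_{N,k}+[w_N]_k\cdot\big(a-\tfrac12(w_N^-+w_N^+)\big).
\]
Evaluate \eqref{eq:steps} on either side of $\tau_{N,k}$. The events stay apart and $\dot w_N$ is uniformly integrable, so all terms except that of event $k$ tend to zero. Hence
\[
u_N(\tau_{N,k}\pm)=\tfrac12(w_N^-+w_N^+)+\tfrac12\lambda_N(\tau_{N,k}\pm)\,[w_N]_k+o(1),
\]
and consequently
\[
\Gamma_k(u_N(\tau_{N,k}\pm))=\eta_{N,k}+\tfrac12\big|[w_N]_k\big|^2\lambda_N(\tau_{N,k}\pm)+o(1).
\]
Now \eqref{eq:stat2} and \eqref{eq:mid} give $\eta_{N,k}\to0$.
\end{proof}

Splines of bounded degree violate \eqref{eq:mid}, but a pulse derived from a circular arc satisfies it exactly. Let $r\approx0.8336$ be the solution of $r\artanh r=1$ in $(0,1)$. Since $\frac12<r^2<1$, there is a $\beta\in(0,1)$ with $\beta^2+(1-\beta)^2=r^2$. Put $\gamma(y)=\sqrt{r^2-(y-\beta)^2}$. This function is positive on $[0,1]$, with $\gamma(0)=1-\beta$ and $\gamma(1)=\beta$. Define
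\begin{equation}\label{eq:pulse}
\varphi(y)=\frac{1-\gamma'(y)}2,\qquad\varphi(y+1)=\frac{1+\gamma'(y)}2\qquad(0\le y<1),
\end{equation}
and let $\varphi=0$ outside $[0,2)$.

\begin{proposition}\label{prop:hold}
Let $h=T/N$, and let $S_N$ be spanned by the functions $\varphi(t/h-j)$, $j=0,\dots,N-2$. Then $(P_N\chi_t)(t)=\frac12$ for $h\le t<T-h$. These spaces are consistent for affine-quadratic problems.
\end{proposition}

\begin{proof}
By the addition formula for $\artanh$ and the identity $2\beta(1-\beta)=1-r^2$,
\[
\int_0^1\gamma'^2=-1+r\Big(\artanh\frac\beta r+\artanh\frac{1-\beta}r\Big)=-1+2r\artanh r=1 .
\]
Hence $\int\varphi^2=\frac12\int_0^1(1+\gamma'^2)=1$ and $\int\varphi\,\varphi(\cdot+1)=\frac14\int_0^1(1-\gamma'^2)=0$. The integer translates of $\varphi$ are thus orthonormal. They sum to one, and $\int\varphi=1$.

It follows that the kernel of $P_N$ is bounded by $C/h$ and vanishes at distances greater than $2h$. It also reproduces constants on $[h,T-h)$. So $P_N$ converges strongly to the identity, and the hypothesis of Theorem~\ref{th:mid} holds.

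Let $t=(j+y)h\in[h,T-h)$ with $0\le y<1$. Integrating \eqref{eq:pulse} gives
\[
\int_y^\infty\varphi=\frac{1+\beta-y+\gamma(y)}2,\qquad\int_{y+1}^\infty\varphi=\frac{1+\beta-y-\gamma(y)}2 .
\]
Since $\gamma(y)\gamma'(y)=\beta-y$,
\[
(P_N\chi_t)(t)=\varphi(y)\int_y^\infty\varphi+\varphi(y+1)\int_{y+1}^\infty\varphi=\frac{1+\beta-y-\gamma(y)\gamma'(y)}2=\frac12 .\qedhere
\]
\end{proof}

\noindent{\bf Remark.} Like linear interpolation, this hold computes the input on each cell from two consecutive coefficients. Its shape does not depend on the system or on the number of events.\hfill$\Box$

\medskip
No such construction works for all costs. The obstruction is the ability of a space to switch on sharply from zero.

\begin{theorem}\label{th:local}
Suppose that there are points $s_N\to\bar\tau\in(0,T)$, numbers $h_N>0$ and a constant $C$ such that
\begin{enumerate}
\item[(i)] some $v\in S_N$ vanishes on $[0,s_N)$ and satisfies $\|v-\chi_{s_N}\|^2\le Ch_N$;
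\item[(ii)] every $v\in S_N$ satisfies $h_N\,v(s_N-)^2\le C\int_0^{s_N}v^2$.
\end{enumerate}
Then the spaces are not consistent. They fail on the test problem for some fixed $\omega$ and $q_0$.
\end{theorem}

\begin{proof}
Write $E_{N,\omega}$ for $E_N(s_N)$ with weight $\omega$, and let $v_\omega$ be the minimizer. By (i), $E_{N,\omega}\le Ch_N$ for every $\omega$. Using $v_\omega$ as a competitor for the weight $\omega/2$ gives
\[
E_{N,\omega}-E_{N,\omega/2}\ge\frac\omega2\int_0^{s_N}v_\omega^2 .
\]
Fix an integer $M\ge32C^2$ and sum over $\omega=2,4,\dots,2^M$. For one of these weights,
\[
\omega\int_0^{s_N}v_\omega^2\le\frac{2Ch_N}M ,
\]
and along a subsequence this weight does not depend on $N$. By (ii), $\omega\,v_\omega(s_N-)^2\le1/16$. In particular $|v_\omega(s_N-)|\le1/4$. Formula \eqref{eq:envelope} gives $E_N'(s_N-)\le\frac1{16}-\frac9{16}=-\frac12$, and Lemma~\ref{lem:test} applies.
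\end{proof}

\noindent{\bf Remark.} Theorem~\ref{th:local} covers every hold of the following kind. Take finitely many compactly supported, piecewise continuous pulses $\varphi_i$, and suppose that the integer translates of some linear combination $\varphi$ of them sum to one. Let $S_N$ be spanned by those $\varphi_i(t/h_N-j)$ that are supported in $[0,T]$, with $h_N=T/N$. Let $s_N$ be a grid point nearest to $T/2$. The sum of the scaled translates of $\varphi$ whose pulses are supported in $[s_N,T]$ is bounded and differs from $\chi_{s_N}$ on a bounded number of cells. This gives (i). Equivalence of norms on the finite-dimensional space of restrictions to one cell gives (ii).\hfill$\Box$

\section{Conclusions}
\label{sec:concl}

Exact gradients do not by themselves make a direct method for hybrid systems consistent, because the jump gain samples the input at the instant where the optimal input jumps. For tame sequences of stationary points and spaces satisfying Assumption~\ref{as:scale}, we proved that uniform consistency is equivalent to the reciprocity condition \eqref{eq:recip}. Polynomials and periodic uniform splines of growing degree satisfy it, so the input mesh need not move with the events. A two-sample hold suffices for affine-quadratic problems with isolated events. The holds covered by Theorem~\ref{th:local} all fail once the input weight may change.

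The analysis gives no convergence rates. It does not cover input constraints, Hamiltonians that are not strongly convex, or an unbounded number of events. It also remains open whether the full condition \eqref{eq:recip} is necessary for general costs when the events are required to stay apart.

\end{document}
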